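# Total positivity of infinitely divisible multivariate gamma densities with many degrees of freedom: everywhere for generic covariance matrices, and on large rectangles in general

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royen raised the question whether all infinitely divisible multivariate gamma distributions $\Gamma_n(\alpha,\Sigma)$ are MTP$_2$ (multivariate totally positive of order 2). This is known for $\alpha=\frac12$ and $\alpha=1$. Here we ask what happens for a large "degree of freedom" $2\alpha$. Suppose that $\Sigma^{-1}=(q_{ij})$ has no zero element, and let $\kappa$ be the ratio of the largest to the smallest absolute off-diagonal element. Then, for all real $\alpha\ge C_n\kappa^6$, the density is MTP$_2$ iff the distribution is infinitely divisible, and in this case Royen's improved correlation inequality holds. For an arbitrary infinitely divisible $\Gamma_n(\alpha,\Sigma)$, $m\ge1$ and $\alpha\ge C_nm^{2n-2}$, the density and the distribution function are MTP$_2$ on the rectangle $q_{ii}x_i\le m\alpha$. Under the same restriction on $\alpha$, the second Griffiths inequality for two scalar products is proved for every $O(N)$ ferromagnet on $n$ sites with $N=2\alpha$ and couplings at most $mN$. The constants $C_n$ depend only on $n$ and are not computed.

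## 1. Introduction

Let $(X_1,\dots,X_n)$ have the $\Gamma_n(\alpha,\Sigma)$-distribution of Krishnamoorthy and Parthasarathy [10], defined by the Laplace transform

$$|I_n+\Sigma T|^{-\alpha},\qquad T=\mathrm{Diag}(t_1,\dots,t_n),\tag{1.1}$$

with a non-singular covariance matrix $\Sigma=(\sigma_{ij})$. We write $Q=\Sigma^{-1}=(q_{ij})$. By [2], the distribution is infinitely divisible (inf. div.) iff $\Omega Q\Omega$ has only non-positive off-diagonal elements for some signature matrix $\Omega=\mathrm{Diag}(\pm1,\dots,\pm1)$. A positive smooth function $p$ on a rectangle is MTP$_2$ iff $\partial^2\log p/\partial x_i\partial x_j\ge0$ for all $i\ne j$.

If the density is MTP$_2$ on $\mathbb R_+^n$, so is the cumulative distribution function (cdf). Theorem 1 of Royen [13] then gives

$$\frac{P(\bigcap_{i=1}^nA_i)}{P(\bigcap_{i\in I}A_i)P(\bigcap_{i\notin I}A_i)}\ \ge\ \frac{P(\bigcap_{i=1}^nB_i)}{P(\bigcap_{i\in I}B_i)P(\bigcap_{i\notin I}B_i)}\tag{1.2}$$

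for $A_i=\{X_i\le x_i\}$, $B_i=\{X_i\le b_i\}$ and $0<x_i\le b_i$. This improves the Gaussian correlation inequality and its extension to gamma distributions [12].

For $\alpha=\frac12$ the density is MTP$_2$ iff the distribution is inf. div. (see [8] and [2]). In [13] it is conjectured, with reservations, that all inf. div. $\Gamma_n(\alpha,\Sigma)$-distributions are MTP$_2$, and three special families are treated. The case $\alpha=1$ follows from Ginibre's inequality [5], see proposition 2.2 in Sra [14].

For $2\alpha=N\in\mathbb N$ the density contains the partition function of $n$ interacting unit vectors in $\mathbb R^N$. The conjecture would then follow from the second Griffiths inequality for this $O(N)$ model. To my knowledge, that inequality is open for $N\ge3$. Ginibre's method fails there [15], and partial results of other kinds are found in [1] and [6].

It is therefore natural to ask whether total positivity appears when the degree of freedom is large. The central limit theorem does not decide this. It describes only a neighbourhood of the mean, and the mixed derivatives whose signs are needed can be arbitrarily small. The following answers are proved.

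- If $Q$ has no zero element and $\kappa=\max_{i\ne j}|q_{ij}|/\min_{i\ne j}|q_{ij}|$, then for $\alpha\ge C_n\kappa^6$ the density is MTP$_2$ on $\mathbb R_+^n$ iff the distribution is inf. div. (theorem 4). So the conjecture and (1.2) hold for all sufficiently large $\alpha$ for each $\Sigma$ in an open and dense subset of the inf. div. covariance matrices.
- For every inf. div. $\Sigma$, $m\ge1$ and $\alpha\ge C_nm^{2n-2}$, the density and the cdf are MTP$_2$ on the rectangle $0<q_{ii}x_i\le m\alpha$ (theorem 3).
- Under the same restriction on $\alpha=N/2$, any two scalar products of spins are non-negatively correlated in every $O(N)$ model on $n$ sites with couplings in $[0,mN]$ (theorem 2).

Nothing is claimed for small $\alpha$. For matrices $Q$ with zeros, the region outside the rectangle remains undecided.

In section 2 the interaction term of the log-density is split into a leading part of order $\alpha$ and a remainder. The sign of the leading part is governed by Chen's theorem [3] that the Hadamard square of an inverse M-matrix is again an inverse M-matrix. Section 3 gives a quantitative form of this positivity. In sections 4 and 5 the remainder is shown to vanish at least as fast as the lower bounds for the leading part.

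We assume $n\ge3$ and $\alpha\ge n+1$ throughout. (For $n=2$ the density is MTP$_2$ for all $\alpha$, see [13].) The symbols $C_n$ denote positive constants depending only on $n$, which may change from line to line. The standard unit vectors are $u_1,\dots,u_n$. An unordered pair $e=ij$ of different indices is called an edge, and $E_e=u_iu_j'+u_ju_i'$. The space of symmetric matrices $J=\sum_eJ_eE_e$ with zero diagonal is $\mathcal J$, and $\partial_e$ is the derivative in the direction $E_e$. The relation $J\ge0$ is meant elementwise, and $\|\cdot\|$ is the Frobenius norm.

## 2. Some formulas for the multivariate gamma density

Put $\beta=\alpha-(n+1)/2$, so that $\beta\ge\alpha/2\ge1$. Let $\mathcal E$ be the set of non-singular $(n\times n)$-correlation matrices, and let $S$ be a random element of $\mathcal E$ with density proportional to $|S|^\beta$. Define

$$L(K)=\log\mathbb E\exp(\operatorname{tr}KS),\qquad K\in\mathcal J.$$

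The $\Gamma_n(\alpha,\Sigma)$-distribution is the distribution of the diagonal of a Wishart matrix $W$ with density proportional to $|W|^\beta\exp(-\operatorname{tr}QW)$. The substitution $W_{ij}=\sqrt{x_ix_j}\,S_{ij}$ gives its density as

$$p(x)=|Q|^\alpha\Big(\prod_{i=1}^n\frac{x_i^{\alpha-1}e^{-q_{ii}x_i}}{\Gamma(\alpha)}\Big)\exp L(K(x)),\qquad K_{ij}(x)=-q_{ij}\sqrt{x_ix_j}\quad(i\ne j).\tag{2.1}$$

Let $r_i$ be any fixed positive multiple of $\sqrt{x_i}$, and put $D_i=r_i\,\partial/\partial r_i$. Then $p$ is MTP$_2$ on a rectangle iff $D_iD_jL(K(x))\ge0$ there for all $i\ne j$. For a smooth function $\Psi$ on $\mathcal J$ and $J_{ij}=a_{ij}r_ir_j$, the chain rule gives

$$D_iD_j\Psi(J)=J_{ij}\,\partial_{ij}\Psi+\sum_{k\ne i}\sum_{l\ne j}J_{ik}J_{jl}\,\partial_{ik}\partial_{jl}\Psi .\tag{2.2}$$

The leading part and the remainder are defined by

$$\varphi(J)=\max_{S\in\mathcal E}\big(\log|S|+\operatorname{tr}JS\big),\qquad L(\beta J)=\beta\varphi(J)+\rho(J).\tag{2.3}$$

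Here $\varphi$ does not depend on $\beta$. It corresponds to the limit of infinite spin dimension in statistical mechanics (see [9]).

The maximized function is strictly concave and tends to $-\infty$ at the boundary of $\mathcal E$. Hence it has a unique maximizer $G=G(J)$, which is smooth in $J$. With $\Lambda=G^{-1}$ we have

$$G_{ii}=1,\qquad\Lambda_{ij}=-J_{ij}\ \ (i\ne j),\qquad\partial_{ij}\varphi=2G_{ij}.\tag{2.4}$$

The remainder is measured in the local norm of the barrier $-\log|S|$, known from convex optimization [11]:

$$\|V\|_J=\min_{\Delta\text{ diagonal}}\|G^{1/2}(V+\Delta)G^{1/2}\|,\qquad V\in\mathcal J.\tag{2.5}$$

Since $G_{ii}=1$, we always have $\|E_e\|_J\le2$.

**Lemma 1.** For every $k\ge1$ there is a constant $C_{n,k}$ such that the derivative of order $k$ of $\rho$ satisfies

$$\big|\rho^{(k)}(J)[V_1,\dots,V_k]\big|\le C_{n,k}\prod_{i=1}^k\|V_i\|_J$$

for all $\beta\ge1$ and all $J,V_1,\dots,V_k\in\mathcal J$.

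The proof is given in the appendix. The essential point is the uniformity in $J$.

**Lemma 2.** Each of the functions $\Psi=L,\varphi,\rho$ has the following properties.

(a) $\Psi(\Omega J\Omega)=\Psi(J)$ for all signature matrices $\Omega$.

(b) Let $\{1,\dots,n\}=I_1\cup I_2$, where $I_1$ and $I_2$ have exactly one common index. If $J^{(1)}$ is supported on edges within $I_1$ and $J^{(2)}$ on edges within $I_2$, then $\Psi(J^{(1)}+J^{(2)})=\Psi(J^{(1)})+\Psi(J^{(2)})$.

**Proof.** By lemma 1 and $\rho(0)=0$ we have $\varphi(J)=\lim_{\beta\to\infty}\beta^{-1}L(\beta J)$. So it suffices to consider $L$, for which (a) is obvious.

For (b), let $n$ be the common index and substitute

$$s_k=S_{kn},\qquad S_{kl}=s_ks_l+\sqrt{(1-s_k^2)(1-s_l^2)}\;S^*_{kl},\qquad k,l<n.\tag{2.6}$$

Then $|S|=|S^*|\prod(1-s_k^2)$, and the Jacobian is a power of $\prod(1-s_k^2)$. Therefore $s_1,\dots,s_{n-1}$ and the correlation matrix $S^*$ are independent, and $S^*$ has a density proportional to $|S^*|^\beta$.

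Let $S_1^*,S_2^*$ be the diagonal blocks of $S^*$ belonging to $I_1\setminus\{n\}$ and $I_2\setminus\{n\}$. Write the off-diagonal block as $S_1^{*1/2}YS_2^{*1/2}$. Then $|S^*|=|S_1^*||S_2^*||I-YY'|$, and the Jacobian is a product of powers of $|S_1^*|$ and $|S_2^*|$. So $S_1^*$ and $S_2^*$ are independent. Hence the submatrices of $S$ on $I_1$ and on $I_2$ are independent, which gives (b). □

## 3. Some inequalities for inverse M-matrices

In this section $J\ge0$. Then $\Lambda$ is a positive definite M-matrix. Thus $G\ge0$, and the inverse of every principal submatrix of $\Lambda$ is non-negative too. With $\lambda_i=\Lambda_{ii}$, the equation $\Lambda G=I_n$ gives

$$\lambda_i=1+\sum_kJ_{ik}G_{ik}\le1+\sum_kJ_{ik},\qquad\lambda_iG_{ij}\ge J_{ij}\quad(i\ne j).\tag{3.1}$$

Furthermore,

$$G_{ij}\ge G_{il}G_{lj},\tag{3.2}$$

because for $l\ne i,j$ the difference is an element of the inverse of $\Lambda$ without row and column $l$.

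The inverse of the $(2\times2)$-submatrix of $G$ on $\{i,j\}$ is a Schur complement of $\Lambda$, so its off-diagonal element is at most $-J_{ij}$. This means $J_{ij}\le G_{ij}/(1-G_{ij}^2)$. Since $E_{ij}$ differs from $-(u_i-u_j)(u_i-u_j)'$ by a diagonal matrix, it follows that

$$\|J_{ij}E_{ij}\|_J\le2J_{ij}(1-G_{ij})\le1.\tag{3.3}$$

For two different edges $e,f$ define

$$\pi_{ef}(J)=\max_{\mathcal C}\prod_{kl\in\mathcal C\setminus\{e,f\}}\min(1,J_{kl}),$$

where $\mathcal C$ runs through the cycles of the complete graph on $\{1,\dots,n\}$ which contain $e$ and $f$.

**Theorem 1.** For all $J\ge0$ and all edges $e,f$ we have $\partial_e\partial_f\varphi(J)\ge0$. If $m\ge1$, all elements of $J$ lie in $[0,m]$ and $e\ne f$, then

$$\partial_e\partial_f\varphi(J)\ge(24n^2m^2)^{1-n}\,\pi_{ef}(J).\tag{3.4}$$

**Remarks.** The non-negativity of the vector $\mu$ in the following proof is a form of Chen's theorem [3], see also [4]. A short proof by the classical minimum energy argument of potential theory is included. The bound (3.4) is what is needed beyond that theorem.

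**Proof.** By continuity we may assume $J_{kl}>0$ for all edges. Let $f=ab$, $w=u_a+u_b$ and $g=Gw$. All $g_i$ are positive, $g_a,g_b\ge1$, and $\Lambda g=w\ge0$.

By (2.4), $\partial_f\Lambda=\mathrm{Diag}(\mu)-ww'$ for some $\mu\in\mathbb R^n$. Therefore

$$H:=\partial_fG=gg'-G\,\mathrm{Diag}(\mu)\,G,\qquad\partial_{ij}\partial_f\varphi=2H_{ij}.\tag{3.5}$$

The diagonal of $H$ vanishes, i.e.

$$\sum_kG_{ik}^2\mu_k=g_i^2,\qquad i=1,\dots,n.\tag{3.6}$$

The matrix $(G_{ik}^2)$ is positive definite by Schur's product theorem, so (3.6) determines $\mu$.

*Non-negativity of $\mu$.* Let $\tilde\mu$ minimize $\frac12\sum_{i,k}G_{ik}^2\tilde\mu_i\tilde\mu_k-\sum_ig_i^2\tilde\mu_i$ over $[0,\infty)^n$. Put

$$v_i=\big(\sqrt{\tilde\mu_k}\,G_{ik}\big)_{k=1,\dots,n}\in\mathbb R^n,\qquad y_i=|v_i|-g_i .$$

The conditions for the minimum say that $y_i\ge0$, with equality if $\tilde\mu_i>0$. If $\tilde\mu_i=0$, then $\Lambda G=I_n$ gives $\lambda_iv_i=\sum_jJ_{ij}v_j$. The triangle inequality and $\Lambda g\ge0$ then yield $(\Lambda y)_i\le0$. Thus $y'\Lambda y\le0$, and hence $y=0$.

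So $\tilde\mu$ solves (3.6). We conclude that $\mu=\tilde\mu\ge0$ and $|v_i|=g_i$. Now (3.5) becomes

$$H_{ij}=g_ig_j-v_i'v_j=\tfrac12g_ig_jd_{ij}^2,\qquad d_{ij}=\Big|\frac{v_i}{g_i}-\frac{v_j}{g_j}\Big| .\tag{3.7}$$

This proves the first assertion.

*Two local estimates.* The diagonal of the equation $\Lambda H=wg'-\mathrm{Diag}(\mu)G$ gives

$$\mu_i=w_ig_i+\sum_kJ_{ik}H_{ik},\tag{3.8}$$

where all terms are non-negative. Put $B=2nm$. By (3.1) the absolute row sums of $\Lambda$ are at most $B$. So the least eigenvalue of $G$ is at least $1/B$, and $1-G_{ij}\ge1/B$ for $i\ne j$.

Let $i\ne j$ and $g_i\le g_j$. Keeping only the $i$-th coordinate in $d_{ij}$, we obtain

$$d_{ij}^2\ge\mu_i\Big(\frac1{g_i}-\frac{G_{ij}}{g_j}\Big)^2\ge\frac{\mu_i}{B^2g_i^2}.\tag{3.9}$$

If $i\in\{a,b\}$, then $\mu_i\ge g_i$ by (3.8), and $g_j\ge g_i\ge1$. Consequently

$$H_{ij}\ge\frac1{2B^2}\qquad\big(g_i\le g_j,\ i\in\{a,b\}\big).\tag{3.10}$$

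For any $k\ne i$ put $c=J_{ik}g_k/g_i$. From $\Lambda g\ge0$ we have $c\le\lambda_i\le B$. From (3.7), (3.8) and (3.9) we have $c\,d_{ik}^2\le2\mu_i/g_i^2\le2B^2d_{ij}^2$. The triangle inequality now gives

$$c\,d_{kj}^2\le2c\,d_{ik}^2+2c\,d_{ij}^2\le6B^2d_{ij}^2 .$$

After multiplication by $g_ig_j/2$ this reads

$$H_{ij}\ge\frac{J_{ik}}{6B^2}\,H_{kj}\qquad(g_i\le g_j).\tag{3.11}$$

*Iteration along a cycle.* Let $\mathcal C$ be a cycle through $e=ij$ and $f=ab$. Without $e$ and $f$ it consists of two vertex-disjoint paths, possibly of length zero, from $\{i,j\}$ to $\{a,b\}$.

Place a marker at the start of each path, and at each stage select a marker with the smaller value of $g$. If it has reached the end of its path, apply (3.10) and stop. Otherwise move it one edge forward and apply (3.11). The markers never meet, and there are at most $n-2$ moves. Therefore

$$H_{ij}\ge(6B^2)^{1-n}\prod_{kl\in\mathcal C\setminus\{e,f\}}\min(1,J_{kl}),$$

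which proves (3.4). □

## 4. A Griffiths inequality and total positivity on large rectangles

The remainder is bounded above by the same cycle weights.

**Lemma 3.** For $J\ge0$ and $e\ne f$ we have $|\partial_e\partial_f\rho(J)|\le C_n\pi_{ef}(J)$.

**Proof.** Put $h=\partial_e\partial_f\rho$, and let $\mathcal S$ be the set of edges $kl\ne e,f$ with $J_{kl}\le1$. For $A\subseteq\mathcal S$ let $J^A$ arise from $J$ by replacing the elements on $\mathcal S\setminus A$ by zeros. Then

$$h(J)=\sum_{A\subseteq\mathcal S}h_A,\qquad h_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,h(J^{A'}).$$

Each $h_A$ is a mixed difference of $h$. Lemma 1 and $\|E_{kl}\|_J\le2$ give $|h_A|\le C_n\prod_{kl\in A}J_{kl}$.

Consider the complete graph without the edges of $\mathcal S\setminus A$. If it has a cycle through $e$ and $f$, then $\prod_{kl\in A}J_{kl}\le\pi_{ef}(J)$.

If it has no such cycle, then $e$ and $f$ belong to different blocks of this graph. Its edges can then be divided between two index sets $I_1,I_2$ as in lemma 2(b), with $e$ in $I_1$ and $f$ in $I_2$. Hence $h(J^{A'})=0$ for all $A'\subseteq A$, and $h_A=0$. Summation over $A$ completes the proof. □

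**Theorem 2.** There is a constant $C_n$ with the following property. If $m\ge1$, $\alpha\ge C_nm^{2n-2}$ and $0\le K_{ij}\le m\alpha$ for all edges, then

$$\partial_e\partial_fL(K)\ge0\quad\text{for all edges }e,f.\tag{4.1}$$

**Remarks.** For an integer $N=2\alpha$, the matrix $S$ is the Gram matrix of $n$ independent uniformly distributed unit vectors $\xi_1,\dots,\xi_n$ in $\mathbb R^N$. Then (4.1) is the second Griffiths inequality

$$\operatorname{Cov}(\xi_i'\xi_j,\ \xi_k'\xi_l)\ge0$$

for the Gibbs weight $\exp\big(\sum_{i<j}2K_{ij}\,\xi_i'\xi_j\big)$. For large $N$ it holds on every graph with $n$ vertices, and for all non-negative couplings up to a constant multiple of $N^{1+1/(2n-2)}$, the constant depending on $n$. Zero couplings and arbitrarily unequal ones are included.

**Proof.** For $e=f$ the derivative is a variance. For $e\ne f$ put $J=K/\beta$, whose elements lie in $[0,2m]$. By (2.3), theorem 1 and lemma 3,

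$$\beta^2(\partial_e\partial_fL)(K)=\beta\,\partial_e\partial_f\varphi(J)+\partial_e\partial_f\rho(J)\ge\big(\beta(96n^2m^2)^{1-n}-C_n\big)\pi_{ef}(J).$$

Since $\beta\ge\alpha/2$, this is non-negative if the constant in the theorem is large enough. □

**Theorem 3.** Let $m\ge1$ and $\alpha\ge C_nm^{2n-2}$, with the constant from theorem 2. Then the density and the cdf of every inf. div. $\Gamma_n(\alpha,\Sigma)$-distribution are MTP$_2$ on the rectangle

$$\mathcal R=\{x:\ 0<q_{ii}x_i\le m\alpha,\ i=1,\dots,n\}.$$

**Remarks.** The bound for $\alpha$ does not depend on $\Sigma$. Markov's inequality gives

$$P(X\notin\mathcal R)\le\sum_i2^\alpha\exp\Big(-\frac{m\alpha}{2q_{ii}\sigma_{ii}}\Big).$$

For fixed $\Sigma$ and $m=(\alpha/C_n)^{1/(2n-2)}$, this tends to zero faster than exponentially in $\alpha$.

**Proof.** The transform (1.1) is invariant under $\Sigma\to\Omega\Sigma\Omega$, so we may assume $q_{ij}\le0$ for $i\ne j$. Because of $q_{ij}^2\le q_{ii}q_{jj}$, we have $0\le K_{ij}(x)\le m\alpha$ on $\mathcal R$.

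On this cube of matrices all second derivatives of $L$ are non-negative by theorem 2. The first derivatives are then non-negative too, since they vanish at $K=0$ by lemma 2(a). By (2.1) and (2.2), $p$ is MTP$_2$ on $\mathcal R$.

For $x\in\mathcal R$ the cdf equals $\int_{\mathcal R}p(y)\prod_i1\{y_i\le x_i\}\,dy$. The integrand is MTP$_2$ in $(x,y)$, and integration over some of the variables preserves this property [7]. □

## 5. Total positivity on the whole orthant and the improved correlation inequality

**Theorem 4.** There is a constant $C_n$ with the following property. Let $Q=\Sigma^{-1}$ have no zero element, and let

$$\kappa=\frac{\max_{i\ne j}|q_{ij}|}{\min_{i\ne j}|q_{ij}|},\qquad\alpha\ge C_n\kappa^6 .$$

Then the $\Gamma_n(\alpha,\Sigma)$-density is MTP$_2$ on $\mathbb R_+^n$ iff the distribution is inf. div. In this case the cdf is MTP$_2$ too, and (1.2) holds for all $0<x_i\le b_i$ and all index sets $I$.

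**Remarks.** The scaling of the components is irrelevant, so $\kappa$ may first be reduced by a positive diagonal scaling of $Q$. In the inf. div. case the three-block inequalities (3.3)–(3.5) of [13] follow as well. Among them is the conditional correlation inequality $P(BC\mid A)\ge P(B\mid A)P(C\mid A)$.

For the matrices $R_\vartheta$ in (4.1) of [13], total positivity was left open for $\vartheta>1$. By (4.2) of [13], theorem 4 gives it for all sufficiently large $\alpha$ at every $\vartheta$ in the interior of the M-matrix range.

The couplings are now unbounded, so (3.4) is no longer sufficient. Instead, the remainder is compared with the first term in (2.2).

**Lemma 4.** Let $J_{ij}=a_{ij}r_ir_j$ with $1\le a_{ij}\le\kappa$ and $r_i>0$. Put $\bar r=\max(1,r_1,\dots,r_n)$ and $\theta_i=\min(1,r_i\bar r)$. Then

$$G_{12}\ge\frac{\theta_1\theta_2}{(1+n\kappa)^2},\qquad|D_1D_2\rho(J)|\le C_n\kappa^4\,r_1r_2\,\theta_1\theta_2 .\tag{5.1}$$

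**Proof.** By (3.1), $G_{ij}\ge r_ir_j/(1+n\kappa r_i\bar r)$ for $i\ne j$. If $\bar r=1$, this gives the first inequality directly. Otherwise $\bar r=r_l$ for some $l$. Then $G_{il}\ge\theta_i/(1+n\kappa)$ for all $i$, and the first inequality follows from (3.2).

For the second inequality we deform $J$ until vertex 1 or vertex 2 is attached to a single other vertex. Let $h\ge3$ be an index with $r_h=\max_{k\ge3}r_k$. For $i=1,2$ put

$$U_i=\Big(\sum_{k\ge3}a_{ik}r_k\Big)E_{ih},\qquad V_i=\sum_{k\ge3}a_{ik}r_k(E_{ik}-E_{ih}).$$

Let $J^0$ be the part of $J$ on the edges within $\{3,\dots,n\}$, and define

$$\tilde J(s,t,\tau)=J^0+s(U_1+\tau_1V_1)+t(U_2+\tau_2V_2)+\tau_3\,st\,a_{12}E_{12}.$$

For $0\le s\le r_1$, $0\le t\le r_2$ and $\tau\in[0,1]^3$ we have $\tilde J\ge0$. For $s=r_1$, $t=r_2$ and $\tau=(1,1,1)$ we have $\tilde J=J$.

*Norms on this range.* For $k\ge3$, $k\ne h$, inequality (3.3) at $\tilde J$ gives

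$$\|E_{ik}-E_{ih}\|_{\tilde J}\le2\sqrt{2\big(1-G_{kh}(\tilde J)\big)}\le\frac2{\sqrt{r_kr_h}}\le\frac2{r_k}.$$

Hence

$$\|V_i\|_{\tilde J}\le2n\kappa,\qquad i=1,2.\tag{5.2}$$

Put $\omega(s)=\min(\bar r,1/s)$. The matrix $\partial_s\tilde J$ is a combination of the $E_{1k}$ with non-negative coefficients whose sum is at most $n\kappa\bar r$. Also, $s\,\partial_s\tilde J=\sum_k\tilde J_{1k}E_{1k}$ has norm at most $n$ by (3.3). Therefore

$$\|\partial_s\tilde J\|_{\tilde J}\le2n\kappa\,\omega(s),\qquad\|\partial_t\tilde J\|_{\tilde J}\le2n\kappa\,\omega(t).\tag{5.3}$$

In the same way,

$$\|\partial_s\partial_t\tilde J\|_{\tilde J}\le\min\Big(2\kappa,\frac1{st}\Big)\le2\kappa\,\omega(s)\omega(t).\tag{5.4}$$

For the last step, note that $\omega(s)\omega(t)=1/(st)$ if $s,t\ge1/\bar r$. Otherwise $\omega(s)\omega(t)\ge1$, because $s,t\le\bar r$.

*The deformation.* Let $D_s=s\,\partial_s$ and $D_t=t\,\partial_t$, and let $z(\tau)$ be the value of $D_sD_t\rho(\tilde J)$ at $s=r_1$, $t=r_2$. If $\tau_3=0$ and $\tau_1\tau_2=0$, then $\rho(\tilde J)$ is a function of $s$ plus a function of $t$ by lemma 2(b), so $z(\tau)=0$. Consequently

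$$D_1D_2\rho(J)=\int_0^1\partial_{\tau_3}z(1,1,\tau_3)\,d\tau_3+\int_0^1\!\!\int_0^1\partial_{\tau_1}\partial_{\tau_2}z(\tau_1,\tau_2,0)\,d\tau_1d\tau_2 .\tag{5.5}$$

Both integrands have the form $D_sD_t(st\,y)=st\,(1+D_s)(1+D_t)y$, where

$$y=\rho'(\tilde J)[a_{12}E_{12}]\qquad\text{or}\qquad y=\rho''(\tilde J)[V_1,V_2].$$

By lemma 2(a), $\rho(\tilde J)$ is even in $s$ and in $t$. Hence $y$ is odd in each of them, and it vanishes for $s=0$ and for $t=0$.

With $c=C_n\kappa^4$, lemma 1 and (5.2)–(5.4) give

$$|y|\le c,\qquad|\partial_sy|\le c\,\omega(s),\qquad|\partial_ty|\le c\,\omega(t),\qquad|\partial_s\partial_ty|\le c\,\omega(s)\omega(t).$$

It follows that each of $y$, $D_sy$, $D_ty$ and $D_sD_ty$ is bounded in absolute value by $c\,\theta_1\theta_2$ at $(r_1,r_2)$. Indeed, an operator $D_s$ contributes the factor $r_1\omega(r_1)=\theta_1$. If $D_s$ is absent and $r_1\bar r<1$, integration of the $s$-derivative from $0$ to $r_1$ contributes $r_1\bar r=\theta_1$. If $D_s$ is absent and $r_1\bar r\ge1$, then $\theta_1=1$. The variable $t$ is treated in the same way. Insertion into (5.5) proves the second inequality in (5.1). □

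**Proof of theorem 4.** Let the distribution be inf. div. As before, we may assume $q_{ij}<0$ for all $i\ne j$. With $q_*=\min_{i\ne j}|q_{ij}|$ put

$$a_{ij}=|q_{ij}|/q_*,\qquad r_i=\sqrt{q_*x_i/\beta}.$$

Then $K(x)=\beta J$ with $J$ as in lemma 4. By (2.2), (2.4) and the first assertion of theorem 1,

$$D_1D_2\varphi(J)\ge2J_{12}G_{12}\ge2r_1r_2G_{12}.$$

Together with (2.3) and (5.1) this yields

$$D_1D_2L(K(x))\ge r_1r_2\,\theta_1\theta_2\Big(\frac{2\beta}{(1+n\kappa)^2}-C_n\kappa^4\Big).$$

This is positive on the whole of $\mathbb R_+^n$ if the constant in the theorem is large enough. The same holds for every pair of indices, so the density is MTP$_2$. The cdf is MTP$_2$ as in the proof of theorem 3, and (1.2) follows from theorem 1 in [13].

Conversely, let the distribution not be inf. div. If $q_{1i}q_{1j}q_{ij}<0$ held for all different $i,j\ge2$, then the signature matrix with the diagonal $(1,-\operatorname{sgn}q_{12},\dots,-\operatorname{sgn}q_{1n})$ would make all off-diagon elements negative. So, after renumbering, $q_{12}q_{13}q_{23}>0$.

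The function $D_1D_2L(K(x))$ is continuous on $[0,\infty)^n$. It is therefore enough to find a negative value with $x_4=\dots=x_n=0$. By lemma 2 we then have

$$L(K)=\ell(K_{12})+\ell(K_{13})+\ell(K_{23})+K_{12}K_{13}K_{23}\,\eta(K),$$

with real analytic functions $\ell$ and $\eta$, where $\ell$ is even. By (2.6),

$$\eta(0)=8\,\mathbb E(S_{12}S_{13}S_{23})=8\,\mathbb E(S_{13}^2S_{23}^2)>0 .$$

For fixed $x_3$ it follows that

$$\lim_{x_1,x_2\to0}\frac{D_1D_2L(K(x))}{x_1x_2}=2\ell''(0)\,q_{12}^2-4\eta(0)\,q_{12}q_{13}q_{23}\,x_3 .$$

This is negative for large $x_3$, so the density is not MTP$_2$. □

## Appendix

### On the uniformity of the Laplace approximation in lemma 1

Fix $J$ and $G=G(J)$. Let $\mathcal V$ be the space of symmetric matrices $Y$ for which $G^{1/2}YG^{1/2}$ has zero diagonal. Its dimension is $d=n(n-1)/2$. Its orthogonal complement consists of the matrices $G^{1/2}\Delta G^{1/2}$ with diagonal $\Delta$. For $V\in\mathcal J$ let $U$ be the orthogonal projection of $G^{1/2}VG^{1/2}$ onto $\mathcal V$. Then $U$ is linear in $V$, and $\|U\|=\|V\|_J$.

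Substitute $S=G^{1/2}(I_n+Y)G^{1/2}$, where $Y\in\mathcal V$ and $I_n+Y$ is positive definite. Since $S-G$ has zero diagonal, (2.4) gives $\operatorname{tr}J(S-G)=-\operatorname{tr}Y$. Therefore

$$\log|S|+\operatorname{tr}(J+V)S=\varphi(J)+\operatorname{tr}VG+\psi_U(Y),$$

where

$$\psi_U(Y)=\log|I_n+Y|-\operatorname{tr}Y+\operatorname{tr}UY .$$

With the maximizer $Y_U$ of $\psi_U$ on $\mathcal V$ we obtain

$$\rho(J+V)=\text{const}+\log A(U),\qquad A(U)=\beta^{d/2}\int\exp\big(\beta(\psi_U(Y)-\psi_U(Y_U))\big)\,dY,\tag{A1}$$

where the constant does not depend on $V$. It suffices to show that, for $\|U\|\le\frac12$, the function $A$ is bounded away from zero and each of its derivatives is bounded, uniformly in $\mathcal V$ and $\beta\ge1$. Below, $c$ and $\delta$ are positive constants depending only on $n$.

With the eigenvalues $y_i$ of $Y_U$ we have

$$0=\psi_U(0)\le\psi_U(Y_U)\le\sum_i\Big(\log(1+y_i)-y_i+\tfrac12|y_i|\Big).$$

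Each summand is bounded above, and tends to $-\infty$ as $y_i\to-1$ or $y_i\to\infty$. So the eigenvalues of $I_n+Y_U$ lie in a compact subset of $(0,\infty)$ which depends only on $n$.

Hence, on a ball of some radius $2\delta$ around $Y_U$, all derivatives of $\psi_U$ are uniformly bounded and the Hessian is uniformly negative definite. By the implicit function theorem, all derivatives of $U\mapsto Y_U$ are uniformly bounded too.

Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to 1 on the ball of radius $\delta$ and to 0 outside the ball of radius $2\delta$. We split the integral in (A1) by the weights $\chi(Y-Y_U)$ and $1-\chi(Y-Y_U)$.

By Taylor's formula with integral remainder, the first part equals

$$\int_{\mathcal V}\chi(Z/\sqrt\beta)\exp\big(-B(U,Z/\sqrt\beta)[Z,Z]\big)\,dZ .$$

Here $B$ is a quadratic form with $c\|Z\|^2\le B[Z,Z]\le C_n\|Z\|^2$, and its $U$-derivatives are uniformly bounded. So this part is uniformly bounded away from zero. Its derivatives of order $k$ are bounded by a constant times $\int(1+\|Z\|)^{2k}e^{-c\|Z\|^2}dZ$.

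In the second part the domain of integration does not depend on $U$, and $\psi_U(Y)$ is affine in $U$. By concavity,

$$\psi_U(Y)-\psi_U(Y_U)\le-c\delta\,\|Y-Y_U\|\qquad\text{for }\|Y-Y_U\|\ge\delta .$$

So the derivatives of order $k\ge0$ of this non-negative part are bounded by a constant times

$$\beta^{k+d/2}\int_{\|Z\|\ge\delta}(1+\|Z\|)^k\,e^{-c\delta\beta\|Z\|}\,dZ,$$

which is bounded for $\beta\ge1$.

Thus all derivatives of $\log A$ at $U=0$ are bounded by constants depending only on $n$ and their order. Since $\|U\|=\|V\|_J$, lemma 1 follows. □
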